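# A SHORT PROOF FOR THE COLOR-BALANCED SPANNING TREE PROBLEM

Claude

*Autonomous unpublished manuscript*

Let each of the $m$ edges of a graph on $n$ vertices belong to one of $p$ categories (colors). We seek a spanning tree in which the largest and the smallest number of edges taken from a category differ as little as possible. Berežný and Lacko used matroid intersection to prove that this unweighted problem is polynomial for constant $p$.

We give a short self-contained proof that a single loop of edge exchanges solves it in $O(pmn^2)$ time, for every $p$.

*Keywords:* spanning tree, edge categories, auction algorithms

*AMS Subject Classification:* 05C05, 05C85, 90C27

## 1. INTRODUCTION

Let $G=(V,E)$ be a graph with $n$ vertices and $m\ge 1$ edges, and let $E$ be divided into $p\ge2$ disjoint categories $S_1,\dots,S_p$. We take $G$ to be connected until the end of Section 4. For a tree $T$ in the family $\mathcal T(G)$ of spanning trees put $c_i(T)=|S_i\cap T|$, and consider the problem

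$$
\begin{array}{c}
f(T)=\max\limits_{1\le i\le p}c_i(T)-\min\limits_{1\le i\le p}c_i(T)\longrightarrow\min\\[4pt]
T\in\mathcal T(G).
\end{array}\tag{1}
$$

In [3] problem (1) was solved in $O(m^2n^p)$ time for constant $p$, by running a matroid intersection algorithm for every candidate vector $(c_1,\dots,c_p)$. For $p=2$, separate arguments given there find an optimal tree in $O(mn^2)$ time and the optimum value in $O(m+n)$ time. For constant $p$ the candidate vectors can also be tested by the matrix-tree theorem and determinants, see [1, 2].

Polynomiality for arbitrary $p$ follows from the work of Frank and Murota [7]. They find a matroid basis whose vector of category counts is decreasingly minimal, and they show that such a vector is also increasingly maximal. This rests on the theory of base polyhedra and on matroid algorithms as subroutines. Fair allocation under submodular constraints was treated earlier in [8].

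In this paper we solve (1) in $O(pmn^2)$ time (Sections 2 and 3), and we compute the optimum value in $O(m+n)$ time for constant $p$ (Section 4). This includes all the above bounds of [3]. Our aim is a simple proof, and we do not claim the best possible running time. The proof needs no enumeration of vectors, augmenting paths, determinants or submodularity. It uses only two facts about forests:

- If an edge is added to a spanning tree and any edge of the resulting cycle is deleted, we again get a spanning tree.
- For $X\subseteq E$ let $r(X)$ be $n$ minus the number of components of $(V,X)$. A forest contained in $X$ has at most $r(X)$ edges, with equality if it connects the ends of every edge of $X$.

Changing labels in unit steps while keeping an optimal basis is the method of the auction algorithms for matroid intersection [5, 9, 10, 11]. Our exchange step is closest to that of Huang and Kobayashi [10]. The choice of a threshold by counting appears in push-relabel algorithms [6] and in [5]. Keeping prices between consecutive marginal costs is familiar from convex cost flows [4], and tight sets like those of Lemma 2.1 certify optimality in [7]. Our contribution is to tie the labels to the category counts by conditions (A) and (B) below. One run then optimizes both terms of $f$ exactly, without a second matroid or target counts.

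## 2. A SUFFICIENT CONDITION FOR OPTIMALITY

Let $T$ be a spanning tree and write $c_i=c_i(T)$. For $I\subseteq\{1,\dots,p\}$ let $S(I)=\bigcup_{i\in I}S_i$. Given integer labels $h(e)$, $e\in E$, put $E_s=\{e\in E: h(e)\le s\}$. We say that the labels *fit* $T$ if

- **(A)** any two labels in the same category differ by at most 1;
- **(B)** $p\,c_i\le h(e)\le p\,(c_i+1)$ for every $i$ and every $e\in S_i$;
- **(C)** for every integer $s$, the set $T\cap E_s$ connects the ends of every edge of $E_s$.

Condition (C) is the usual description of a minimum spanning tree for $h$. By (B), an edge is expensive when its category is used often.

**Lemma 2.1.** Suppose some labels fit $T$, and let $t$ be an integer such that not all $c_i$ equal $t$. Then there is a set $I$ with $c_i\le t$ for $i\in I$, with $c_i\ge t$ for $i\notin I$, and with $|T\cap S(I)|=r(S(I))$.

*Proof.* Consider the $p$ sets $E_s$ with $pt\le s<p(t+1)$. By (B), a category with $c_i<t$ is contained in all of them, and a category with $c_i>t$ meets none of them. At most $p-1$ categories remain. By (A), each of these is split by at most one set $E_s$, where "split" means having edges both inside and outside it.

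Hence one of the $p$ sets $E_s$ splits no category. It equals $S(I)$ for $I=\{i: c_i\le t,\ S_i\subseteq E_s\}$, and this $I$ contains every $i$ with $c_i<t$. Finally, (C) gives $|T\cap E_s|=r(E_s)$. □

**Lemma 2.2.** If some labels fit $T$, then $T$ is an optimal solution of (1).

*Proof.* Let $a=\min_i c_i$ and $b=\max_i c_i$, and let $T'$ be any spanning tree.

Apply Lemma 2.1 with $t=a+1$. The set $I$ contains an index with $c_i=a$, so

$$
\sum_{i\in I}c_i(T')\le r(S(I))=\sum_{i\in I}c_i<(a+1)|I|. \tag{2}
$$

Thus $\min_i c_i(T')\le a$.

Now apply Lemma 2.1 with $t=b-1$, and let $J$ be the complement of the set obtained. Then $J$ contains an index with $c_i=b$. Both trees have $r(E)$ edges, so

$$
\sum_{i\in J}c_i(T')\ge r(E)-r(E\setminus S(J))=\sum_{i\in J}c_i>(b-1)|J|. \tag{3}
$$

Thus $\max_i c_i(T')\ge b$, and $f(T')\ge b-a=f(T)$. □

## 3. AN ALGORITHM FOR ANY NUMBER OF CATEGORIES

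To obtain fitting labels we start with high ones and lower them until (B) holds. The counts $c_i$ always refer to the current tree $T$.

**Algorithm LowerLabels**

```
Input :   Graph G = (V,E) with categories S_1, ..., S_p.
Output :  Spanning tree T minimizing f.
K0 :      T := any spanning tree;  h(e) := pn for all e in E
K1 :      while some S_i has an edge with label > p(c_i + 1) do
          begin
K2 :        take an edge e of largest label in S_i;  h(e) := h(e) - 1
K3 :        if e is not in T then add e to T and delete an edge of
              largest label (possibly e) from the resulting cycle
          end
```

All ties are broken arbitrarily.

**Lemma 3.1.** Algorithm LowerLabels stops after at most $pmn$ iterations, and its final labels fit $T$.

*Proof.* Conditions (A), (C) and the lower bound in (B) hold after K0, since $c_i<n$ and each $E_s$ is $\emptyset$ or $E$. We check that an iteration preserves them.

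(A) is preserved because the label lowered is a largest one in its category.

For the lower bound in (B), note that before K2 the largest label in $S_i$ exceeds $p(c_i+1)$. By (A), all labels in $S_i$ are therefore at least $p(c_i+1)$ after K2. Step K3 raises $c_i$ by at most 1 and raises no other count.

For (C), the only edge that enters any $E_s$ is $e$, so after K2 condition (C) holds for $T\cup\{e\}$. If the edge deleted in K3 lies in $E_s$, then so does its whole cycle. Its deletion therefore destroys no connection within $E_s$.

In particular, the labels stay nonnegative. Their sum starts at $pmn$ and drops by 1 in each iteration, which bounds the number of iterations. When the loop stops, the upper bound in (B) holds as well. □

**Theorem 3.2.** For every $p$, Algorithm LowerLabels solves problem (1) in $O(pmn^2)$ time.

*Proof.* The output is optimal by Lemmas 3.1 and 2.2. Initialization takes $O(m+n+p)$ time, so it suffices to carry out one iteration in $O(n)$ time.

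Lower the labels of each category in a fixed cyclic order. The next edge in this order always has a largest label, so both K2 and the test of one category in K1 take constant time. Keep a doubly linked list of the categories that pass this test. An iteration affects at most two categories, so the list is updated in constant time. Step K3 is one search in $T$ and takes $O(n)$ time. □

## 4. FURTHER CONSEQUENCES

Inequalities (2) and (3) also give the optimum value. The two terms below are special cases of known formulas for base polyhedra, see [7].

**Lemma 4.1.** The optimum value of (1) equals

$$
\max_{J\ne\emptyset}\left\lceil\frac{r(E)-r(E\setminus S(J))}{|J|}\right\rceil-\min_{I\ne\emptyset}\left\lfloor\frac{r(S(I))}{|I|}\right\rfloor ,
$$

where $I,J\subseteq\{1,\dots,p\}$. For constant $p$ it can be computed in $O(m+n)$ time.

*Proof.* Let $T$ be the output of the algorithm, with smallest count $a$ and largest count $b$. All nonempty $I$ and $J$ satisfy

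$$
a|I|\le|T\cap S(I)|\le r(S(I)),\qquad b|J|\ge|T\cap S(J)|\ge r(E)-r(E\setminus S(J)).
$$

So the minimum is at least $a$ and the maximum is at most $b$. The sets in (2) and (3) give equality. The formula involves at most $2^p$ values of $r$, and each is found by counting components in $O(m+n)$ time. □

**Remark 4.1.** The same loop performs the test *Check* of [3] in $O(pmn^2)$ time. Let $q_1,\dots,q_p$ be nonnegative integers with sum $r(E)$. Redefine $c_i(T)=|S_i\cap T|+n-q_i$, which lies between $0$ and $2n$, and start with all labels equal to $2pn$. The proofs of Lemmas 2.1 and 3.1 apply as before, with at most $2pmn$ iterations.

If all final $c_i$ equal $n$, then $T$ has exactly $q_i$ edges in each $S_i$. Otherwise take $I$ from Lemma 2.1 with $t=n$, and delete from each $S_i\cap T$ its edges in excess of $q_i$. The remaining forest has $r(S(I))+\sum_{i\notin I}q_i$ edges. No forest with at most $q_i$ edges in each $S_i$ can have more. At least one edge was deleted, so in this case no spanning tree has the prescribed counts.

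Finally, let $G$ be disconnected. Both facts quoted in Section 1 remain true when "spanning tree" is read as "maximal forest", and every maximal forest has $r(E)<n$ edges. With this reading, all statements, proofs and time bounds above apply word for word.
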